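\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}

\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}
\newtheorem{COR}{Corollary}
\newtheorem{PRO}{Proposition}
\newtheorem{CLM}{Claim}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\Gap}{\textsc{Gap Repair}}
\newcommand{\Perm}{\textsc{Permissive Repair}}
\newcommand{\Clique}{\textsc{Clique}}
\let\epsilon=\varepsilon
\let\phi=\varphi

\begin{document}

\title{A Trichotomy for Repairing Stable Extensions\\ on Monotone Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that an argumentation framework with $n$ arguments has changed, and that an old stable extension lies within distance $k$ of a new one. We determine when this can be exploited in time $f(k)\,n^{O(1)}$. Let $\CCC$ be any class of graphs closed under subgraphs, and consider all frameworks, with self-attacks allowed, whose underlying undirected graph is in $\CCC$. Call $\CCC$ \emph{thin} if the $m$-vertex graphs whose $1$-subdivision belongs to $\CCC$ have at most $m^{1+o(1)}$ edges.
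\begin{itemize}
\item If $\CCC$ is nowhere dense, the distance to a nearest stable extension can be computed. This follows from known results.
\item If $\CCC$ is thin but not nowhere dense, some stable extension can be found. However, the distance cannot be approximated within a factor $n^{1-\epsilon}$, unless \Clique{} has a randomized fixed-parameter algorithm.
\item If $\CCC$ is not thin, such instances cannot even be distinguished from frameworks with no stable extension, assuming a non-uniform, almost-everywhere form of $\mathrm{FPT}\neq\mathrm{W}[1]$.
\end{itemize}
Both lower bounds hold when the change consists of a single new attack. The last one covers every class that is not thin, including classes of large girth.
\end{abstract}

\section{Introduction}

In Dung's abstract argumentation \cite{Dung95}, a debate is a directed graph of arguments and attacks. A stable extension is a conflict-free set of arguments that attacks all the others. Deciding whether one exists is NP-complete \cite{DT96}. Since debates evolve, the problem is often solved repeatedly on similar inputs, and one would like to profit from the previous answer.

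Kim, Ordyniak, and Szeider \cite{KOS} formalized this as the problem \Repair{}, which asks for an extension within distance $k$ of a given set. For the admissible, complete, and stable semantics they showed that it is W[1]-hard in general and fixed-parameter tractable on frameworks of bounded degree. They concluded that, for small degree, repairing is more efficient than recomputing. Their algorithm uses first-order model checking, so it extends to all nowhere dense classes \cite{GKS17}. Among classes closed under subgraphs, first-order model checking goes no further \cite{DKT13}. Its recent extension to monadically dependent classes \cite{DMT26} adds no class of this kind.

This leaves open when repairing is better than recomputing. If a nearest extension is hard to find, we may be content with a fairly close one, or with any extension at all. The last relaxation is known in local search as the \emph{permissive} one \cite{MS11,KM12}. Gaspers, Kim, Ordyniak, Saurabh, and Szeider \cite{GKOSS12} showed that it can help: permissive local search for \textsc{Vertex Cover} is tractable on $2$-subdivided graphs, where the strict version is W[1]-hard. Lower bounds for permissive problems are delicate. A reduction cannot use the budget $k$ to exclude unintended solutions, because the algorithm may return a solution at any distance.

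\paragraph{New Contribution}
We classify exact, approximate, and permissive repair under the stable semantics on every subgraph-closed class of underlying graphs. Figure~\ref{fig:results} shows the result, and Theorem~\ref{the:main} states it precisely.
\begin{itemize}
\item Approximation does not enlarge the tractable region. On every such class that is not nowhere dense, even a factor $n^{1-\epsilon}$ is out of reach, unless \Clique{} has a randomized fixed-parameter algorithm.
\item Permissive repair has a different boundary. Nowhere denseness restricts the density of subdivisions of every depth, whereas here only $1$-subdivisions matter. If their average degree is subpolynomial, the problem is fixed-parameter tractable. Otherwise it is not, under the Clique Hypothesis of Section~\ref{sec:prelim}.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
subgraph-closed class & nearest extension & $n^{1-\epsilon}$-approximation & any extension\\
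\midrule
nowhere dense & FPT & FPT & FPT\\
thin, not nowhere dense & hard & hard & FPT\\
not thin & hard & hard & hard\\
\bottomrule
\end{tabular}
\caption{Repair under the stable semantics, parameterized by the distance. ``Hard'' means not fixed-parameter tractable under the Clique Hypothesis. The first row follows from \cite{KOS,GKS17}.}
\label{fig:results}
\end{figure}

The main difficulty is the lower bound for permissive repair. A class that is not thin may consist of graphs that look locally like trees. Two given arguments can then rarely be put into direct conflict, so the usual selection gadgets are unavailable. We instead build instances in which every unintended solution must change almost as many arguments as the dense graph has vertices. At that size it cannot avoid a conflict.

To force this growth, each chosen object tests the whole solution with its own hash function, and the resulting gap is amplified. Strong parameterized inapproximability is known for monotone circuits and dual-Horn constraints \cite{Marx13,BELM}. Those reductions do not bound the number of gates that change their value, which is what \Repair{} charges for. Our amplification is in the spirit of derandomized graph products \cite{AFWZ95}. The embedding into an arbitrary dense graph uses ideas from the regularization of Erd\H{o}s and Simonovits \cite{ES70}, the expansion of extremal subgraphs \cite{Tomon24}, and dependent random choice \cite{FS11}.

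Our algorithm follows the pattern of \cite{GKOSS12}: a separation step followed by a polynomial-time computation. The separation step is taken from the independence covering lemma of Lokshtanov et al.\ \cite{LPSSZ20}, and we apply it to arbitrary clauses. Such covering families are known to be large for some $C_4$-free graphs \cite{KLM23}. That result limits a technique, while our lower bound concerns all algorithms.

\section{Preliminaries}\label{sec:prelim}

An \emph{argumentation framework} (AF) is a pair $F=(X,A)$ with $X$ finite and nonempty and $A\subseteq X\times X$. We write $n=|X|$, and $x\to y$ if $(x,y)\in A$. Self-attacks are allowed. A set $E\subseteq X$ is \emph{conflict-free} if there is no attack between its members. It \emph{defends} $x$ if it attacks every attacker of $x$. A conflict-free set is \emph{admissible} if it defends its members, \emph{complete} if it consists of exactly the arguments it defends, and \emph{stable} if it attacks every argument outside it. Thus $E$ is stable if and only if, for all $x\in X$,
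\begin{equation}\label{eq:stable}
x\in E \iff \text{no attacker of $x$ is in $E$.}
\end{equation}
We put $\dist(E,S)=|E\bigtriangleup S|$.

The \emph{graph of $F$} is the simple undirected graph obtained by ignoring directions and self-attacks. A \emph{$\CCC$-framework} is an AF whose graph belongs to the class $\CCC$. A class is \emph{monotone} if it is closed under subgraphs. The \emph{$r$-subdivision} $H^{(r)}$ of a graph $H$ replaces each edge by a path with $r$ inner vertices. A monotone class $\CCC$ is
\begin{itemize}
\item \emph{nowhere dense} if for every $r\ge1$ there is a $t$ with $K_t^{(r)}\notin\CCC$;
\item \emph{thin} if for every $\epsilon>0$ only finitely many graphs $H$ with $H^{(1)}\in\CCC$ have more than $|V(H)|^{1+\epsilon}$ edges.
\end{itemize}
Every nowhere dense class is thin \cite{NO11}. The subgraphs of $2$-subdivisions form a thin class that is not nowhere dense. The subgraphs of $1$-subdivisions form a class that is not thin, although its members are $2$-degenerate.

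\paragraph{Parameterized Complexity}
An \emph{fpt-algorithm} runs in time $f(k)\,n^{O(1)}$, where the exponent does not depend on the parameter $k$. As is usual for arbitrary nowhere dense classes, we do not require $f$ to be computable. The assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ says that \Clique{}, parameterized by the clique size, has no fpt-algorithm. One of our lower bounds needs the following stronger form.
\begin{quote}
\textbf{Clique Hypothesis.} For every $c$ there is a $t$ such that, for all sufficiently large $N$, every Boolean circuit that decides whether an $N$-vertex graph has a $t$-clique has more than $N^c$ gates.
\end{quote}
We use circuits because the dense members of an arbitrary class may be hard to construct. We need all large $N$ because these members may occur only at rare sizes. Randomized circuits can be made deterministic with polynomial overhead \cite{Adleman78}. Hence the hypothesis also excludes randomized fpt-algorithms for \Clique{}.

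\section{Problems for Dynamic Argumentation}

The following three problems have the same input.
\begin{quote}
\emph{Instance:} An AF $F=(X,A)$, a set $S\subseteq X$, and a positive integer $k$.

\emph{Parameter:} $k$.

\Repair{}: Decide whether $F$ has a stable extension within distance $k$ of $S$.

$\epsilon$-\Gap{} (for fixed $0<\epsilon<1$): Accept if $F$ has a stable extension within distance $k$ of $S$, and reject if it has none within distance $k\,n^{1-\epsilon}$.

\Perm{}: Output a stable extension of $F$, or report correctly that there is none within distance $k$ of $S$.
\end{quote}
We call an instance \emph{one-step} if $F$ is obtained by adding one attack to an AF of which $S$ is a stable extension.

\begin{THE}\label{the:main}
Let $\CCC$ be a monotone class. The following hold on $\CCC$-frameworks.
\begin{enumerate}
\item If $\CCC$ is nowhere dense, then \Repair{} is fixed-parameter tractable. Otherwise $\epsilon$-\Gap{} has no fpt-algorithm for any $\epsilon$, unless \Clique{} has a randomized fpt-algorithm.
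\item If $\CCC$ is thin, then \Perm{} is fixed-parameter tractable. Otherwise it is not, unless the Clique Hypothesis fails.
\end{enumerate}
Both lower bounds hold for one-step instances.
\end{THE}

We prove the lower bounds in Section~\ref{sec:hard} and the upper bounds in Section~\ref{sec:tract}. For a single forbidden subgraph, the classification can be read off directly. Call a vertex \emph{branching} if it has degree at least $3$.

\begin{COR}
Assume the Clique Hypothesis. Fix a graph $B$ with at least one edge, and consider the AFs whose graph has no subgraph isomorphic to $B$.
\begin{enumerate}
\item \Repair{} is fixed-parameter tractable if and only if $B$ is a forest with at most one branching vertex in each component.
\item \Perm{} is fixed-parameter tractable if and only if $B$ is a forest in which any two branching vertices of the same component are at even distance.
\end{enumerate}
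\end{COR}
\begin{proof}
The forests in (1) are exactly the graphs that are contained, for every $r$, in some $K_t^{(r)}$. So they are exactly the graphs whose exclusion gives a nowhere dense class.

A forest as in (2) is contained in $T^{(1)}$ for some forest $T$. Every graph of minimum degree at least $|V(T)|$ contains $T$, so the class is thin. Any other graph $B$ is not contained in $H^{(1)}$ when $H$ has girth greater than $|V(B)|$. For some $\epsilon>0$, there are infinitely many such $H$ with more than $|V(H)|^{1+\epsilon}$ edges \cite{Erdos59}, so the class is not thin.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We prove the following two theorems.

\begin{THE}\label{the:gap}
Let $\CCC$ be monotone and not nowhere dense, and let $0<\epsilon<1$. If $\epsilon$-\Gap{} has an fpt-algorithm on one-step instances with $\CCC$-frameworks, then \Clique{} has a randomized fpt-algorithm.
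\end{THE}

\begin{THE}\label{the:perm}
Let $\CCC$ be monotone and not thin, and assume the Clique Hypothesis. Then no fpt-algorithm distinguishes, among one-step instances with $\CCC$-frameworks, those with a stable extension within distance $k$ of $S$ from those with no stable extension at all.
\end{THE}

Both proofs pass through an intermediate structure. A \emph{network} is a directed graph without loops and with at most one arc between any two nodes. It has a \emph{root} and a set of \emph{terminals}. The root is not a terminal, and terminals have no outgoing arcs. Every arc is either an \emph{option} or an \emph{obligation} of the node that it leaves.

A set $Y$ of nodes is \emph{closed} if it contains the root and, for every non-terminal node $u\in Y$, at least one option and all obligations of $u$ lead into $Y$. In particular, a non-terminal node without options lies in no closed set. A \emph{witness} is a closed set $Y$ together with all obligations of its nodes and, for each non-terminal node of $Y$, one option leading into $Y$. Its \emph{size} is the number of its nodes and arcs.

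\subsection{Networks with a large gap}

\begin{LEM}\label{lem:gap}
Let $t\ge2$ and $c\ge4$ be integers. There are numbers $\kappa$ and $N_1$, computable from $t$ and $c$, and a randomized algorithm with the following behavior. Its input consists of integers $N\ge N_1$ and $M$ with $N^4\le M\le N^c$, and a nonempty graph $G_0$ with at most $N^{1/3}$ vertices. In time polynomial in $M$, with an absolute exponent, it constructs a network with $M$ terminals and at most $MN^7$ nodes and arcs in total. With probability at least $0.99$:
\begin{enumerate}
\item[(a)] every node is incident with at most $N^5$ arcs;
\item[(b)] if $G_0$ has a $t$-clique, there is a witness of size at most $\kappa$;
\item[(c)] if $G_0$ has no $t$-clique, every closed set contains at least $M/N^3$ terminals.
\end{enumerate}
\end{LEM}

\begin{proof}
Put $K=t+\binom t2$, $D=2cK$, and $R=\lfloor N^{1/K}\rfloor$. All estimates below hold once $N$ exceeds a threshold computable from $t$ and $c$.

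\emph{Items.} We first use the standard encoding of a clique as a zero sum. Take unit vectors $\mathbf e_{i,j,v}$ over $\mathbb F_2$, for distinct $i,j\in[t]$ and $v\in V(G_0)$. For each $i\in[t]$, form a class of \emph{items} with the vectors $\sum_{j\ne i}\mathbf e_{i,j,v}$, one for each vertex $v$. For each $i<j$, form a class with the vectors $\mathbf e_{i,j,u}+\mathbf e_{j,i,v}$, one for each ordered pair $(u,v)$ of adjacent vertices. Name the classes $I_1,\dots,I_K$. Duplicate items until their disjoint union $I$ has exactly $N$ elements. Then $G_0$ has a $t$-clique if and only if there are $b_1\in I_1,\dots,b_K\in I_K$ with $b_1+\dots+b_K=0$, where we write an item for its vector.

\emph{Cells.} Choose $q$ with $N^3\le 2^q<2N^3$. For every $a\in I$, choose independently a uniformly random linear map $h_a$ into $\mathbb F_2^q$. A \emph{cell} has an \emph{entry} node $e$, a node for every item, and a node $(a,s,b)$ for all $a,b\in I$ and $s\in\mathbb F_2^q$. It has the following arcs.
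\begin{itemize}
\item The entry has options to all items of $I_1$.
\item Every item $a$ has options to the nodes $(a,h_a(b),b)$ with $b\in I_1$.
\item Every node $(a,s,b)$ with $b\ne a$ has an obligation to $b$.
\item If $b\in I_i$ with $i<K$, then $(a,s,b)$ has options to the nodes $(a,s+h_a(b'),b')$ with $b'\in I_{i+1}$.
\item If $b\in I_K$, then $(a,0,b)$ has an option to $e$, and $(a,s,b)$ has no option for $s\ne0$.
\end{itemize}

\emph{Layers.} The network has layers $0,\dots,D-1$, each consisting of $M$ copies of the cell, and a layer $D$ consisting of $M$ terminals. We regard the terminals as the entries of layer $D$. Every item node in layer $j<D$ gets one obligation, leading to an entry of layer $j+1$. These entries are chosen uniformly and independently. The root is one entry of layer $0$.

A cell has $O(N^6)$ nodes and arcs, which gives the size bound. A fixed entry receives at least $N^2$ obligations with probability at most $\binom{MN}{N^2}M^{-N^2}\le(3/N)^{N^2}$. Within a cell, all degrees are $O(N^4)$. So (a) holds with probability $1-o(1)$.

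For (b), let $b_1+\dots+b_K=0$. In a cell, select the entry, the items $b_1,\dots,b_K$, and the nodes
\[
\bigl(b_i,\;h_{b_i}(b_1+\dots+b_j),\;b_j\bigr),\qquad i,j\in[K].
\]
Do this in the cell of the root and, recursively, in every cell to which an obligation of a selected item leads. Also select the terminals reached in this way. The selected set is closed and uses at most $K^j$ entries of layer $j$. It gives a witness of size at most $\kappa:=3(K+1)^2K^{D+1}$.

For (c), assume that $G_0$ has no $t$-clique.

\begin{CLM}\label{clm:cell}
With probability $1-o(1)$, every closed set that contains the entry of a cell contains more than $R$ items of that cell.
\end{CLM}
Let $L$ be the set of these items. It is nonempty. Following the options from any $a\in L$, we find $b_i\in I_i\cap L$, for $i\in[K]$, with $h_a(b_1+\dots+b_K)=0$. The sum $b_1+\dots+b_K$ is nonzero.

Now fix a set $L\subseteq I$ of size $i$, where $1\le i\le R$. For a fixed $a\in L$, such a tuple exists with probability at most $i^K2^{-q}\le N^{-2}$. These events are independent for different $a$, since the maps $h_a$ are. A union bound over $L$ gives failure probability at most $\sum_{i\ge1}N^iN^{-2i}=o(1)$. All cells use the same maps, so the claim follows.

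\begin{CLM}\label{clm:expand}
Let $y^*=\lfloor M/(64N^2R)\rfloor$. With probability $1-o(1)$, the following holds for all $1\le y\le y^*$. If we choose $y$ cells of one layer and $R$ items in each, then the obligations of these items lead to at least $yR/2$ distinct entries.
\end{CLM}
Put $s=yR$. Since $M\le2^R$, there are at most $M^yN^s\le(2N)^s$ choices in a layer. For a fixed choice to fail, at least $s/2$ of the $s$ random entries must repeat an earlier one. This has probability at most $2^s(s/M)^{s/2}\le(4N)^{-s}$. Hence the total failure probability is at most $D\sum_{y\ge1}2^{-yR}=o(1)$. This proves the claim.

Suppose that both claims hold, and let a closed set contain $y_j$ entries of layer $j$. Then $y_0\ge1$ and $y_{j+1}\ge\min(y_j,y^*)\,R/2$. By induction,
\[
y_D\ge\min\bigl((R/2)^D,\;y^*R/2\bigr).
\]
We have $(R/2)^D\ge N^{D/(2K)}=N^c\ge M$ and $y^*R/2\ge M/(256N^2)\ge M/N^3$. This proves (c).
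\end{proof}

\subsection{From networks to frameworks}

A \emph{layout} of a network in a graph $G$ identifies the nodes with distinct vertices of $G$ and specifies the following paths of $G$:
\begin{itemize}
\item for every arc, a path of length at least $7$ between its ends;
\item for every terminal $z$, a path $z\,s_z\,w_z$;
\item for some ordered pairs $(z,z')$ of distinct terminals, called \emph{links}, a path $w_z\,c_{zz'}\,z'$.
\end{itemize}
The inner vertices of these paths and the vertices $w_z$ must be pairwise distinct and different from the nodes. A set of nodes is \emph{link-free} if it does not contain both terminals of any link.

\begin{LEM}\label{lem:layout}
Given a layout whose paths have length at most $L$, where $L\ge7$, we can construct in polynomial time a one-step pair $(F,S)$ as follows. The graph of $F$ consists of the nodes and paths of the layout, the set $S$ contains all nodes, and:
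\begin{enumerate}
\item[(a)] for every stable extension $E$, the set of nodes outside $E$ is closed and link-free;
\item[(b)] if there is a link-free witness of size at most $\kappa$, there is a stable extension within distance $L\kappa$ of $S$.
\end{enumerate}
\end{LEM}

\begin{proof}
We use three kinds of \emph{segments}, each on a path $q_0q_1\dots$ and each with two states. The table lists the attacks and, for each state, the members of $E$ other than $q_0$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
kind & attacks & idle state & active state\\
\midrule
1 & $q_0\to q_1\leftrightarrow q_2\to q_3$ & $\{q_2\}$, for any $q_0$ & $\{q_1,q_3\}$, if $q_0\notin E$\\
2 & $q_0\to q_1\leftarrow q_2\leftrightarrow q_3$ and $q_1\to q_1$ & $\{q_2\}$, for any $q_0$ & $\{q_3\}$, if $q_0\in E$\\
3 & $q_0\to q_1\to q_2$ & $\{q_1\}$, if $q_0\notin E$ & $\{q_2\}$, if $q_0\in E$\\
\bottomrule
\end{tabular}
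\end{center}
These are exactly the ways to satisfy \eqref{eq:stable} at the vertices other than $q_0$, provided that these vertices have no further attackers. No segment attacks its first vertex.

Consider an arc from $u$ to $v$, and write its path backwards as $v=p_0,p_1,\dots,p_\lambda=u$. Put $j=\lambda-1$ for an option and $j=\lambda-2$ for an obligation. Since $j\ge5$, we can split $p_0\dots p_j$ into one segment of kind~1, followed by at most one segment of kind~2 and any number of kind~3. Call $p_j$ the \emph{signal} of the arc. The table gives three facts.
\begin{itemize}
\item All segments can be idle, whether or not $v\in E$. Then the signal is not in $E$.
\item If $v\notin E$, all segments can be active. Then the signal is in $E$.
\item If the signal is in $E$, then $v\notin E$.
\end{itemize}
The remaining attacks are as follows.
\begin{itemize}
\item For an option, add $p_j\to u$.
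\item For an obligation, let $p_{j+1}$ be attacked by $p_j$, by $u$, and by itself.
\item For a terminal $z$, add $z\leftrightarrow s_z\to w_z$.
\item For a link $(z,z')$, let $c_{zz'}$ be attacked by $w_z$, by $z'$, and by itself.
\item Let the root attack itself.
\end{itemize}
Let $S$ consist of all nodes, all vertices $w_z$, and the idle states of all segments. Without the self-attack of the root, $S$ is stable. So the pair is one-step.

For (a), let $E$ be stable and let $Y$ be the set of nodes outside $E$. The root is in $Y$. A non-terminal node $u\in Y$ has an attacker in $E$. This attacker is the signal of an option of $u$, so that option leads into $Y$. For an obligation of $u$, the vertex $p_{j+1}$ has an attacker in $E$. It can only be the signal, so the obligation also leads into $Y$. Finally, $w_z\in E$ if and only if $z\in E$. Each $c_{zz'}$ has an attacker in $E$, and hence $Y$ is link-free.

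For (b), let $Y$ be the node set of the witness. Starting from $S$, remove the nodes of $Y$, activate all segments on the arcs of the witness, and replace $w_z$ by $s_z$ for each terminal $z\in Y$. A non-terminal node is now attacked by the new set exactly if it belongs to $Y$. The self-attacking vertex of an obligation is attacked by its node $u$ or by its signal. Each $c_{zz'}$ is attacked because $Y$ is link-free. Thus \eqref{eq:stable} holds everywhere. Each node or arc of the witness accounts for at most $L$ changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:gap}]
There is an $r\ge1$ such that $\CCC$ contains the $r$-subdivisions of all cliques. Put $L=7(r+1)$, and fix an integer $c\ge4$ with $\epsilon(c+8)>12$. Given $G_0$ and $t$, apply Lemma~\ref{lem:gap} with
\[
N=\max(|V(G_0)|^3,\,N_1,\,L\kappa)\qquad\text{and}\qquad M=N^c.
\]
Lay out the network, without links, in the $r$-subdivision of a sufficiently large clique. Nodes are placed at clique vertices, and each arc passes through six further clique vertices of its own. The path $z\,s_z\,w_z$ starts along a subdivided edge to an otherwise unused clique vertex.

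Lemma~\ref{lem:layout} gives a $\CCC$-framework with $n\le LMN^7\le N^{c+8}$ arguments. Set $k=L\kappa\le N$. With probability at least $0.99$ the following holds. If $G_0$ has a $t$-clique, a stable extension lies within distance $k$ of $S$. Otherwise every stable extension omits at least $N^{c-3}$ terminals, all of which are in $S$, and
\[
N^{c-3}>N^{1+(c+8)(1-\epsilon)}\ge k\,n^{1-\epsilon}.
\]
Since $c$ does not depend on $t$, this is a randomized fpt-reduction.
\end{proof}

\subsection{Layouts in an arbitrary dense graph}

For the rest of this section, $\CCC$ is monotone and not thin. For vertex sets $U$ and $W$, let $e(U,W)$ count the adjacent pairs in $U\times W$.

\begin{LEM}\label{lem:host}
There are $\alpha\in(0,1]$ and a sequence of graphs $H$ with $H^{(1)}\in\CCC$, whose number $m$ of vertices tends to infinity, such that:
\begin{enumerate}
\item[(H1)] all degrees are $m^{\alpha\pm o(1)}$;
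\item[(H2)] $e(U,W)\le m^{o(1)}\,|W|\,|U|^\alpha$ whenever $|U|\le|W|$.
\end{enumerate}
\end{LEM}

\begin{proof}
The class $\HHH=\{H: H^{(1)}\in\CCC\}$ is monotone. Define $1+\alpha$ as the limit superior of $\log|E(H)|/\log|V(H)|$ over $H\in\HHH$ as $|V(H)|\to\infty$. Since $\CCC$ is not thin, $0<\alpha\le1$. There is a function $\theta=\theta(m)=m^{o(1)}$, with $\theta\ge1$, such that every member of $\HHH$ with $m'\le m$ vertices has at most $\theta\,(m')^{1+\alpha}$ edges.

Let $H\in\HHH$ have at most $m$ vertices, and let $1\le|U|\le|W|$. Splitting $W$ into at most $2|W|/|U|$ parts of size at most $|U|$ gives
\begin{equation}\label{eq:edges}
e(U,W)\le \frac{2|W|}{|U|}\cdot2\theta\,(2|U|)^{1+\alpha}\le16\,\theta\,|W|\,|U|^\alpha .
\end{equation}

Take a sequence of graphs $H\in\HHH$ with $m$ vertices and $m^{1+\alpha\pm o(1)}$ edges. Define $\gamma=m^{o(1)}$ by $\gamma^\alpha=32\,\theta\,m^{1+\alpha}/|E(H)|$. At most $m/\gamma$ vertices have degree more than $\gamma$ times the average. By \eqref{eq:edges}, they are incident with at most half of the edges. Delete them, and pass to a subgraph of minimum degree at least $|E(H)|/(2m)$. Its order $m'$ satisfies $|E(H)|/(2m)\le2\theta\,(m')^\alpha$, so $m'=m^{1-o(1)}$. These subgraphs satisfy (H1) and (H2).
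\end{proof}

We call these graphs \emph{hosts} and put $\delta=\alpha/10$. Asymptotic statements refer to the sequence of hosts and are uniform over vertices, vertex sets, and networks. Let $\PP$ be the transition matrix of the simple random walk on a host. Reversibility and (H1) give, for all $i\ge1$ and all vertices $u,y$,
\begin{equation}\label{eq:walk}
\PP^i(u,y)\le m^{-\alpha+o(1)}\qquad\text{and}\qquad\sum_{v}\PP^i(v,y)\le m^{o(1)}.
\end{equation}

\begin{LEM}\label{lem:spread}
There is a constant $\ell\ge2$ such that, for every vertex $x$, the distribution $\PP^\ell(x,\cdot)$ gives mass $o(1)$ to every set of at most $m^{1-\delta}$ vertices.
\end{LEM}

\begin{proof}
Call a distribution \emph{$\beta$-spread} if every set of at most $m^\beta$ vertices has mass $o(1)$. By (H1), $\PP(x,\cdot)$ is $\alpha/2$-spread. It suffices to show that if $p$ is $\beta$-spread and $0<\beta\le1-\delta$, then $p\PP$ is $(\beta+\alpha\delta/2)$-spread.

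Put $s=\lfloor m^\beta\rfloor$. The $s$ heaviest vertices have total mass $o(1)$, and every other vertex has mass at most $1/s$. Let $W$ be a set of $\lfloor m^{\beta+\alpha\delta/2}\rfloor$ vertices. The mass that enters $W$ from those other vertices is at most
\[
m^{-\alpha+o(1)}\cdot\frac1s\max_{|U|=s}e(U,W)
\;\le\; m^{o(1)}\,\frac{|W|}{s}\Bigl(\frac sm\Bigr)^{\alpha}
\;\le\; m^{-\alpha\delta/2+o(1)}.
\]
Here the first expression uses that a total mass of at most $1$ is distributed in portions of at most $1/s$, and the first inequality is (H2).
\end{proof}

Lemma~\ref{lem:spread} does not say that walks from two given vertices can meet. We therefore draw all nodes from the distribution of a walk with one common starting point. A \emph{random placement} of a network in a host is generated as follows.
\begin{enumerate}
\item Choose $x$ from the stationary distribution, and put $\mu=\PP^\ell(x,\cdot)$.
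\item For every node $a$, choose independently a vertex $\phi(a)$ according to $\mu$.
\item For every arc with ends $a,b$, choose independently a random walk of length $2\ell$ from $\phi(a)$, conditioned on ending at $\phi(b)$. Such a walk exists, through $x$. By reversibility, the order of $a$ and $b$ does not matter.
\item For every terminal $z$, choose independently a uniformly random neighbor $w_z$ of $\phi(z)$. We call this choice the \emph{tail} of $z$.
\end{enumerate}
Nodes, arcs, and tails are \emph{objects}. A node $a$ \emph{occupies} $\phi(a)$, an arc occupies the $2\ell-1$ inner positions of its walk, and the tail of $z$ occupies $w_z$.

A node $a$ is \emph{typical} if $\mu(\phi(a))\le m^{-1+\delta}$, and a tail is typical if its terminal is. An arc with ends $a,b$ is typical if both ends are typical and both $\PP^{2\ell}(\phi(a),\phi(b))$ and $\PP^{2\ell}(\phi(b),\phi(a))$ are at least $m^{-1-\delta}$. An object is \emph{intact} if it is typical, occupies no vertex twice, and shares no occupied vertex with another typical object.

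\begin{LEM}\label{lem:route}
Suppose that the network has at most $m^{1-5\delta}$ nodes and arcs in total, and that every node is incident with at most $m^\delta$ arcs. Then each object is intact with probability $1-o(1)$.
\end{LEM}

\begin{proof}
At most $m^{1-\delta}$ vertices have $\mu$-mass greater than $m^{-1+\delta}$. So a node or tail is typical with probability $1-o(1)$, by Lemma~\ref{lem:spread}.

Consider an arc with ends $a,b$. Averaged over $x$, the pair $(\phi(a),\phi(b))$ is distributed as the two ends of a stationary walk of length $2\ell$. Hence the walk of the arc is itself such a stationary walk. By \eqref{eq:walk}, it repeats a vertex with probability $o(1)$. Each of the two lower bounds on $\PP^{2\ell}$ fails with probability at most $m\cdot m^{-1-\delta}$. So the arc is typical with probability $1-o(1)$.

It remains to bound collisions. Fix $x$ and $\phi(a)=u$. Let $\omega$ be a walk of length $2\ell$ from $u$ to some vertex $v$, and let $\Pr(\omega)$ be its probability under the ordinary random walk from $u$. The probability that the arc is typical and receives $\omega$ is either zero or
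\[
\mu(v)\,\frac{\Pr(\omega)}{\PP^{2\ell}(u,v)}\le m^{2\delta}\Pr(\omega).
\]
Together with \eqref{eq:walk}, this gives two estimates for every vertex $y$.
\begin{enumerate}
\item[(i)] Given $x$ and $\phi(a)$, a fixed arc or tail at $a$ is typical and occupies $y$ with probability at most $m^{2\delta-\alpha+o(1)}$.
\item[(ii)] Given $x$, a fixed object is typical and occupies $y$ with probability at most $m^{-1+3\delta+o(1)}$.
\end{enumerate}
For (ii), note that a typical node is placed at any given vertex $u$ with probability at most $m^{-1+\delta}$. For arcs and tails, sum over $u$ using the second inequality of \eqref{eq:walk}.

The \emph{support} of an object is the node itself, the two ends of the arc, or the terminal of the tail. Fix an object $o$. An object whose support is disjoint from that of $o$ is independent of $o$ given $x$. There are at most $2m^{1-5\delta}$ objects, and $o$ occupies at most $2\ell$ vertices. By (ii), the probability that $o$ collides with a typical object of this kind is at most $m^{-2\delta+o(1)}$.

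There are $O(m^\delta)$ remaining objects $o'\ne o$. The supports of $o$ and $o'$ share exactly one node $a$, because there is at most one arc between two nodes. Given $x$ and $\phi(a)$, the two objects are independent, and at least one of them is an arc or a tail. Condition on the other one and apply (i). The probability that $o$ and some such $o'$ are typical and collide is at most $m^{3\delta-\alpha+o(1)}=o(1)$.
\end{proof}

Now set
\[
N=\lfloor m^{\delta/7}\rfloor,\qquad M=\lfloor m^{1-6\delta}\rfloor,\qquad \rho=\lceil M/N^4\rceil .
\]
The next lemma provides the conflicts. The host may have large independent sets, but a terminal occupies both ends of a random edge, and large sets of such edges are joined by further edges.

\begin{LEM}\label{lem:conflict}
In a random placement of a network with $M$ terminals, the following holds with probability $1-o(1)$. Every set of $\rho$ terminals with distinct images under $\phi$ contains $z\ne z'$ such that $w_z$ is adjacent to $\phi(z')$.
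\end{LEM}

\begin{proof}
Condition on $\phi$, and fix such a set $Z$. For $z\in Z$, let $n_z$ count the neighbors of $\phi(z)$ that have no other neighbor in $\phi(Z)$. Then $\sum_{z\in Z}n_z\le m$. The set $Z$ violates the statement only if every $w_z$ is one of these $n_z$ neighbors. By independence, (H1), and the inequality of arithmetic and geometric means, this has probability at most $(m^{1-\alpha+o(1)}/\rho)^\rho$. There are at most $(3M/\rho)^\rho\le(3N^4)^\rho$ sets $Z$. So the failure probability is at most
\[
\bigl(3N^8\,m^{1-\alpha+o(1)}/M\bigr)^\rho\le\bigl(m^{8\delta-\alpha+o(1)}\bigr)^\rho=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:perm}]
Put $c=\lceil8/\delta\rceil$ and fix $t\ge2$. For every sufficiently large host $H$ we have $N\ge N_1$ and $N^4\le M\le N^c$. Let $G_0$ be a graph with $N_0=\lfloor N^{1/3}\rfloor$ vertices, and apply Lemma~\ref{lem:gap}. With probability at least $0.99$, the network has properties (a)--(c) of that lemma, and we assume that it does. Since $MN^7\le m^{1-5\delta}$ and $N^5\le m^\delta$, Lemma~\ref{lem:route} applies.

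Take a random placement in $H$, and give each terminal an independent uniformly random color from $[N]$. Then prune the network as follows.
\begin{itemize}
\item Delete every node that is not intact, and every terminal whose tail is not intact.
\item Delete every arc that is not intact or has lost an end.
\item If a remaining node has lost an obligation, delete all its options.
\end{itemize}
Every closed set of the pruned network is closed in the original one. If the root was deleted, output a single self-attacking argument, with $S$ consisting of that argument and $k=1$. Otherwise, declare a pair $(z,z')$ of distinct remaining terminals to be a link if they have the same color and $w_z$ is adjacent to $\phi(z')$ in $H$.

This gives a layout in $H^{(1)}$. The remaining objects occupy distinct vertices of $H$. Each arc becomes a path of length $4\ell\ge8$. We take for $s_z$ the vertex that subdivides the edge $\phi(z)w_z$, and for $c_{zz'}$ the vertex that subdivides the edge $w_z\phi(z')$. No edge of $H$ is used twice: every edge on the walk of an arc has an end occupied by that arc, and an edge $w_z\phi(z')$ determines $z$ and $z'$. Apply Lemma~\ref{lem:layout} and set $k=4\ell\kappa$. We obtain a one-step instance with a $\CCC$-framework on at most $m^2$ arguments.

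Suppose that $G_0$ has a $t$-clique, and fix a witness of size at most $\kappa$ before choosing the placement and the colors. The number $\kappa$ does not depend on $m$. By Lemma~\ref{lem:route}, all nodes, arcs, and tails of the witness are intact with probability $1-o(1)$. Its terminals have distinct colors with probability at least $1-\kappa^2/N$. In that case the witness survives the pruning and is link-free, so a stable extension lies within distance $k$ of $S$.

Suppose that $G_0$ has no $t$-clique. A stable extension would give a link-free closed set of the pruned network. This set contains at least $M/N^3$ terminals, and hence $\rho$ terminals of the same color. Their images are distinct. If the event of Lemma~\ref{lem:conflict} holds, two of them form a link, a contradiction. So with probability $1-o(1)$ there is no stable extension.

Finally, assume that an algorithm as in the theorem exists. Compose it with the construction, cut it off at its time bound, and hard-wire $H$. All random choices can be sampled in polynomial time with negligible error. For every large host we get a randomized circuit that decides $t$-\Clique{} on $N_0$ vertices with error at most $1/3$. Its size is $f(4\ell\kappa)\,m^{O(1)}$, and $m=N_0^{O(1/\alpha)}$. The factor $f(4\ell\kappa)$ is constant for fixed $t$, and neither exponent depends on $t$. After removing the randomness \cite{Adleman78}, we obtain a single constant $c'$ such that, for every $t$, there are circuits of size $N_0^{c'}$ for infinitely many $N_0$. This contradicts the Clique Hypothesis.
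\end{proof}

\section{Tractability Results}\label{sec:tract}

The first upper bound in Theorem~\ref{the:main} is a combination of known results.

\begin{PRO}[\cite{KOS,GKS17}]
If $\CCC$ is nowhere dense, then \Repair{} is fixed-parameter tractable on $\CCC$-frameworks.
\end{PRO}

Indeed, the existence of at most $k$ arguments whose change makes $S$ satisfy \eqref{eq:stable} is a first-order property whose length depends only on $k$. First-order model checking is fixed-parameter tractable on nowhere dense classes \cite{GKS17}.

For a graph $G$, let $d(G)$ be the least positive integer $d$ such that every graph $H$ with $H^{(1)}\subseteq G$ has at most $d\,|V(H)|$ edges. The second upper bound follows from the next theorem, which also covers two further semantics.

\begin{THE}\label{the:alg}
Fix the admissible, complete, or stable semantics. Let $(F,S,k)$ be an instance, let $x^*$ be an argument, and let $d=d(G)$ for the graph $G$ of $F$. In deterministic time $(2kd)^{O(k)}n^{O(1)}$ we can either find an extension containing $x^*$, or conclude that no extension containing $x^*$ lies within distance $k$ of $S$.
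\end{THE}

We solve \Perm{} by trying all choices of $x^*$. On a thin class, $d=O(n^\epsilon)$ for every $\epsilon>0$. Taking $\epsilon=1/k$ shows that the running time is $f(k)\,n^{O(1)}$. The algorithm does not need to know $d$.

\begin{LEM}\label{lem:sparse}
Let $d=d(G)$. Every subgraph of $G$ with $m$ vertices has at most $16d^2m$ edges.
\end{LEM}

\begin{proof}
Let $U\subseteq V(G)$. Greedily assign to vertices outside $U$ distinct pairs of their neighbors in $U$, for as long as possible. The assigned pairs form a graph on $U$ whose $1$-subdivision lies in $G$. So at most $d|U|$ vertices receive a pair. If a vertex outside $U$ receives none and has $t$ neighbors in $U$, then all their pairs are assigned. Hence $K_t^{(1)}\subseteq G$ and $t\le2d+1$. Thus at most $d|U|$ vertices outside $U$ have $2d+2$ or more neighbors in $U$.

Suppose that some subgraph with $m$ vertices has minimum degree at least $16d^2$. Put each of its vertices into $U$ independently with probability $1/(4d)$. A vertex of the subgraph lies outside $U$ with probability at least $3/4$. Independently, it has at least $4d\ge2d+2$ neighbors in $U$ with probability at least $1/2$, since a binomial variable has median at least the floor of its mean. Taking expectations gives $3m/8\le m/4$, a contradiction. So every subgraph has a vertex of degree less than $16d^2$.
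\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:alg}]
Complete extensions are admissible, and every admissible set can be enlarged to a complete extension in polynomial time \cite{Dung95}. It therefore suffices to treat the admissible and stable semantics. The extensions $E$ containing $x^*$ are described by the following clauses:
\begin{itemize}
\item $x^*\in E$;
\item for every attack $z\to x$: $z\notin E$ or $x\notin E$;
\item (stable) for every argument $z$: $z\in E$ or some attacker of $z$ is in $E$;
\item (admissible) for every attack $z\to x$: $x\notin E$ or some attacker of $z$ is in $E$.
\end{itemize}
Write $E=S\bigtriangleup Y$. Each clause then takes the form
\[
P\subseteq Y\ \Longrightarrow\ Q\cap Y\ne\emptyset ,
\]
where $P$ and $Q$ consist of the arguments whose literals in the clause are true and false under $S$, respectively. We call $P$ the \emph{premise}.

If $z$ has more than $k$ attackers in $S$, choose $k+1$ of them, and replace the premise of each clause of the last two kinds for $z$ by this set. This strengthens those clauses, but every set $Y$ with $|Y|\le k$ still satisfies them. Let $B_z$ consist of $z$ and the chosen attackers. If $z$ has at most $k$ attackers in $S$, let $B_z$ consist of $z$ and all of these. Now $|B_z|\le k+2$, and every premise is contained in $B_z\cup\{x\}$ for some $z$ and some $x$ in the closed neighborhood $N[z]$.

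Let $\Gamma$ be the graph on $X$ that joins two arguments if they occur in a common premise.

\begin{CLM}
Every set $U\subseteq X$ spans at most $65(k+2)d^3|U|$ edges of $\Gamma$.
\end{CLM}
Say that $z$ \emph{generates} the pairs $\{b,x\}$ with $b\in B_z$ and $x\in N[z]$. Choose an inclusion-minimal set $Z\subseteq X\setminus U$ such that $U\cup Z$ generates all edges of $\Gamma[U]$. Each $z\in Z$ generates an edge of $\Gamma[U]$ that no other member of $U\cup Z$ generates, and $z$ is adjacent in $G$ to both ends of this edge. These edges form a graph on $U$ whose $1$-subdivision lies in $G$, so $|Z|\le d|U|$. By Lemma~\ref{lem:sparse}, the number of edges of $\Gamma[U]$ is at most
\[
(k+2)\sum_{z\in U\cup Z}|N[z]\cap U|\le(k+2)\bigl(|U|+32d^2(1+d)|U|\bigr)\le65(k+2)d^3|U|.
\]
This proves the claim.

By repeatedly removing a vertex of minimum degree and reversing the order of removal, we order $X$ so that every argument has at most $\Delta\le130(k+2)d^3$ earlier neighbors in $\Gamma$. For a set $Y_0\subseteq X$, consider the following procedure.
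\begin{quote}
Start with $Y=Y_0$. While $Y$ violates a clause with a nonempty premise, remove the last element of that premise from $Y$. At the end, output $S\bigtriangleup Y$ if all clauses are satisfied.
\end{quote}
It runs in polynomial time, and any output is an extension containing $x^*$.

Suppose that some set $Y^*$ with $|Y^*|\le k$ satisfies all clauses. Let $W$ consist of $Y^*$ and the earlier neighbors of its elements. We show that the procedure succeeds whenever $Y_0\cap W=Y^*$, by proving that it maintains $Y^*\subseteq Y$.

Let $v$ be the last element of the premise $P$ of a violated clause, and suppose that $v\in Y^*$. The other elements of $P$ are earlier neighbors of $v$, so $P\subseteq Y_0\cap W=Y^*$. Then $Q$ meets $Y^*\subseteq Y$, and the clause is not violated. Hence no element of $Y^*$ is removed. At the end, all clauses with nonempty premises hold by construction. The remaining clauses hold because $Y\supseteq Y^*$.

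It remains to find a suitable $Y_0$. We have $|W|\le w:=k(\Delta+1)$. Number the arguments from $1$ to $n$, and take a prime $p$ with $n<p\le2n$. By \cite{FKS84}, one of the maps $v\mapsto(av\bmod p)\bmod w^2$, for $1\le a<p$, is injective on $W$. For that map, the preimage of the image of $Y^*$ meets $W$ exactly in $Y^*$. So we run the procedure on the preimages of all sets of at most $k$ values, under all these maps. This takes at most $2n(w^2+1)^k=(2kd)^{O(k)}n$ runs. If none succeeds, then $Y^*$ does not exist.
\end{proof}

Together with Theorems~\ref{the:gap} and~\ref{the:perm}, this completes the proof of Theorem~\ref{the:main}.

\section{Concluding Remarks}

Under the Clique Hypothesis, we have determined on which monotone graph classes a nearby stable extension is of algorithmic use. On nowhere dense classes it allows minimal change. On the remaining thin classes it allows us to find an extension, but not to stay close to the old one. On all other classes it does not even help to recognize that an extension exists.

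The lower bounds use self-attacks, and Theorem~\ref{the:perm} needs them. The class of bipartite graphs is not thin, but every bipartite framework without self-attacks has a stable extension. A classification without self-attacks would therefore have to take odd cycles into account. For the admissible and complete semantics we have proved only the upper bound of Theorem~\ref{the:alg}, and their exact boundary remains open. It would also be interesting to derandomize Lemma~\ref{lem:gap}, which would base Theorem~\ref{the:gap} on $\mathrm{FPT}\ne\mathrm{W}[1]$ alone.

\end{document}
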